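# Minimum Controllability of Switched Linear Continuous-Time Systems with Dependent and Known Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to actuate as few state variables as possible so that a switched linear continuous-time system is controllable for generic values of its parameters. Pequito and Pappas solved this problem in polynomial time when every nonzero entry of every mode is an independent unknown. We remove that assumption. The modes may be arbitrary affine functions of shared parameters, with rational coefficients, or may be known exactly. A state variable may also carry a *free gain*, that is, an unknown factor that multiplies its column in every mode. If all but $k$ state variables carry a free gain, we find a sparsest input configuration in randomized time $2^{O(k)}L^{O(1)}$, where $L$ is the input length. The earlier model is a special case of $k=0$. Under the randomized exponential time hypothesis, the factor $2^{O(k)}$ cannot be replaced by $2^{o(k)}$. For $k=0$ we also give a formula for the optimum and describe all solutions. In that case we obtain a deterministic polynomial algorithm for rank-one parameterizations, and for directed or undirected networks whose weights are shared between modes.

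## I. Introduction

Switched linear systems describe networks whose links open and close, circuits with switches, and plants that alternate between operating regimes. Their parameters are seldom all known, so one often asks for *structural* controllability, meaning controllability for almost all parameter values. In the standard model [3], all nonzero entries of all modes are independent unknowns. This is a strong assumption. A link that is present in two modes usually has the same weight in both, an undirected link has the same weight in both directions, and some entries are known constants. A design that ignores these relations can be uncontrollable for every admissible parameter value (see Section V).

The *minimum controllability problem* asks for the fewest actuated state variables. For one mode with known entries it is NP-hard [5], whereas for one mode with independent entries it is polynomially solvable [6], [7]. Pequito and Pappas [1, Theorem 4] extended polynomial solvability to switched systems with independent entries. Their algorithm uses a criterion of Liu, Lin and Chen [3], whose proof was later completed by Zhang, Xia and Li [4]. Extensions to unknown inputs [8] and constrained input selection [9] keep the independence assumption.

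For a single mode, dependent parameters have a long history. Corfmat and Morse [10] characterized structural controllability under rank-one parameterizations, and Liu and Morse [11] gave a graphical version. Murota [12] treated mixtures of known and independent entries, and Menara, Bassett and Pasqualetti [13] treated symmetric weights. Clark et al. [14] selected inputs for descriptor systems with fixed and free entries by imposing sufficient matroid constraints. Matroid intersection also appears in recent work on fault-tolerant placement with independent entries [15]. With several modes, the uncontrollable part of a system need not have a common eigenvector, so single-mode eigenvector tests do not apply directly. We know of no earlier extension of [1, Theorem 4] to dependent or partly known modes.

We measure the distance from the tractable case by the number $k$ of state variables without a free gain. The paper makes four contributions.

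1. We prove a controllability criterion for arbitrary numerical modes with free gains. It consists of an accessibility condition, a rank condition, and a condition in a space of dimension at most $k$ (Theorem 1). For $k=0$, the criterion of [3], [4] therefore needs only $n$ unknowns, one per state variable and common to all modes.
2. We solve the minimum controllability problem for every affine family with rational coefficients in randomized time $18^kL^{O(1)}$ (Theorem 2). This is polynomial when $k=O(\log n)$.
3. For $k=0$ we determine the optimum and all solutions (Theorem 3). If, in addition, the parameterization has rank one or is an undirected network with shared weights, we solve the problem deterministically in polynomial time, also with actuation costs (Theorem 4).
4. We show that the dependence on $k$ is optimal, up to the constant in the exponent, under the randomized exponential time hypothesis. We also show that removing randomness for all affine families would solve Edmonds' problem (Theorem 5).

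Section II defines the model, and Section III collects the tools that we use. Section IV contains the results and their proofs. Section V gives two examples, and Section VI concludes.

## II. Problem Statement

Write $[n]=\{1,\dots,n\}$ and consider

$$\dot x(t)=M_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad x(t)\in\mathbb R^n,\quad \sigma(t)\in[m]. \tag{1}$$

As in [1], the system is *controllable* if any state can be steered to any other by a suitable choice of both $\sigma$ and $u$. The modes have the form

$$M_i=A_i(\theta)D,\qquad A_i(\theta)=A_{i,0}+\sum_{\ell=1}^q\theta_\ell A_{i,\ell},\qquad D=\operatorname{diag}(d_1,\dots,d_n). \tag{2}$$

The $A_{i,\ell}$ are arbitrary given rational matrices, and $q=0$ is allowed. We are also given a partition $[n]=U\cup K$. For $j\in U$, the gain $d_j$ is a free parameter. For $j\in K$, we set $d_j=1$. We put $k=|K|$ and let $L\ge mn^2$ be the bit length of these data.

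An *input pattern* is a tuple $\bar B_1,\dots,\bar B_m\in\{0,1\}^{n\times n}$. Its ones mark entries of the $B_i$ that are further independent free parameters, and all other entries are zero. The pattern is *feasible* if (1) is controllable for some real values of all the parameters.

$\mathcal P_1$: Given (2), find a feasible input pattern with the smallest total number of ones. ○

Every affine family has the form (2) with $K=[n]$. Often a much smaller $K$ can be used without changing the problem. Suppose that for every $\theta$ and every choice of positive gains there are $\theta'$ and an invertible diagonal $P$ such that

$$PA_i(\theta)DP^{-1}=A_i(\theta')\quad\text{for all } i. \tag{3}$$

Then the families $A_i(\theta)$ and $A_i(\theta)D$ have the same feasible patterns. Indeed, feasibility is a generic property (Section III), so the gains may be taken positive, and $P$ preserves input patterns. The model thus includes the following cases.

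**(M1) Directed networks with shared weights.** Each edge $a$, from $j$ to $l$, has an unknown weight $\theta_a$ and a known nonzero *profile* $c_a\in\mathbb Q^m$. It contributes $\theta_ac_{a,i}\,e_le_j^\top$ to mode $i$, where $e_j$ is the $j$th unit vector. Loops and parallel edges are allowed. A zero-one profile lists the modes in which the link is present. Condition (3) holds with $k=0$ and $P=I$. *The model of [1] is the case in which every profile is a unit vector.*

**(M2) Undirected networks with shared weights.** An edge between $j\ne l$ now contributes $\theta_ac_{a,i}(e_le_j^\top+e_je_l^\top)$. Condition (3) holds with $k=0$ and $P=D^{1/2}$.

**(M3) Known couplings and unknown capacities.** Suppose $C\dot y=A_\sigma y+B_\sigma u$, with the $A_i$ known and $C$ an unknown positive diagonal matrix. Then $x=Cy$ satisfies (1) and (2) with $q=k=0$.

**(M4) Known and independent entries.** If each entry is either a known rational number or an independent unknown, take for $K$ the columns that contain a known nonzero entry in some mode.

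## III. Preliminaries and Terminology

Put $\mathbf A=[A_1,\dots,A_m]$ and $B=[B_1,\dots,B_m]$. For a matrix $X$, let $\langle M\mid X\rangle$ be the smallest subspace that contains $\operatorname{Im}X$ and is invariant under every $M_i$. It is spanned by the columns of the matrices $w(M)X$, where $w$ runs over the words of length less than $n$ in noncommuting letters $z_1,\dots,z_m$. Here $w(M)$ is obtained by substituting $M_i$ for $z_i$, and the empty word gives $I$.

**Lemma 1** ([2]). *For fixed real matrices, (1) is controllable if and only if $\langle M\mid B\rangle=\mathbb R^n$.* ◇

Hence a pattern is feasible exactly when one of certain minors is a nonzero polynomial in the parameters. In that case almost all parameter values give a controllable system.

For $J\subseteq[n]$, let $I_J$ be the diagonal matrix with ones in the positions $J$ and zeros elsewhere. Call $J$ *feasible* if the dedicated pattern $(I_J,0,\dots,0)$ is feasible. If a pattern is feasible, then so is the set $J$ of its nonzero rows, because $\operatorname{Im}B\subseteq\operatorname{Im}I_J$. A smallest feasible set therefore solves $\mathcal P_1$.

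A strongly connected component (SCC) of a digraph is *non-top linked* if no edge enters it from another SCC. All vertices are reachable from a set $H$ exactly when $H$ meets every non-top linked SCC. The *generic rank*, written g-rank, of a polynomial matrix is its rank over the field of rational functions. We write $X[Z]$ for the principal submatrix of $X$ on $Z$. An empty determinant equals one.

We use the following standard results.

- A nonzero polynomial of degree at most $r$ vanishes at a uniformly random point with coordinates in $[N]$ with probability at most $r/N$ [18].
- An $n\times n$ determinant over a commutative ring can be computed with $O(n^4)$ ring operations and no division [19].
- A maximum-weight common independent set of two matroids can be found in polynomial time from independence oracles [20].
- If the $X_\ell$ are rational and $\operatorname{rank}X_\ell\le1$ for $\ell\geq1$, then the generic rank of $X_0+\sum_\ell\theta_\ell X_\ell$ can be computed deterministically in polynomial time [12], [21].
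- If a set of nilpotent operators on an $r$-dimensional space is closed under multiplication, then every product of $r$ of them is zero (Levitzki's theorem [22]).

## IV. Main Results

We first derive the controllability criterion and turn it into an algorithm. We then describe all solutions when $k=0$, and finish with lower bounds.

### A. A necessary and sufficient condition

Up to and including Theorem 1, $A_1,\dots,A_m$ and $B$ are arbitrary fixed real matrices. The free gains $d=(d_j)_{j\in U}$ are indeterminates. Put

$$\mathbb K=\mathbb R(d),\qquad R=\langle M\mid B\rangle\subseteq\mathbb K^n,\qquad Q=\mathbb K^n/R.$$

The system is controllable for some, and hence for almost all, gains exactly when $Q=0$. Let $M_i^0$ be the value of $M_i$ when all free gains are zero. Then

$$M_i=M_i^0+\sum_{j\in U}d_jA_ie_je_j^\top,\qquad M_i^0e_j=0\quad(j\in U). \tag{4}$$

The *reduced digraph* $\mathcal D$ has vertex set $U$. It has an edge $j\to l$ if $e_l^\top w(M^0)A_ie_j\ne0$ for some mode $i$ and some word $w$, possibly empty. The *entry set* of $B$ is

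$$H(B)=\{l\in U:\ e_l^\top w(M^0)B\neq0\text{ for some word }w\}.$$

When $k=0$ we have $M_i^0=0$. Then $\mathcal D$ is the union of the digraphs of the modes, and $H(B)$ is the set of nonzero rows of $B$.

**Lemma 2.** *For $l\in U$, we have $e_l^\top R\neq0$ if and only if $l$ is reachable from $H(B)$ in $\mathcal D$.* ◇

**Proof:** Let $X$ be the set of reachable vertices. Consider the $\mathbb K$-span of the columns of all $w(M^0)B$ and of all vectors $w(M^0)A_ie_j$ with $j\in X$. Its coordinates in $U\setminus X$ vanish, so by (4) it is invariant under every $M_i$. It therefore contains $R$, which proves necessity.

Conversely, if $l\in H(B)$, then setting $d=0$ shows that $e_l^\top R\ne0$. It remains to show that $e_j^\top R\ne0$ and $j\to l$ imply $e_l^\top R\ne0$.

Choose a shortest word $w'$ such that $e_l^\top w'(M)A_ie_j\ne0$ for some $i$. Such a word exists because one exists at $d=0$. Choose a shortest word $w''$ such that $e_j^\top w''(M)b\ne0$ for some column $b$ of $B$. For $w=w'z_iw''$, (4) gives

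$$\frac{\partial}{\partial d_j}\,e_l^\top w(M)b=\sum_{w=y'z_hy''}\big(e_l^\top y'(M)A_he_j\big)\big(e_j^\top y''(M)b\big).$$

The chosen factorization contributes a nonzero term. Every other term vanishes, since either $y'$ is shorter than $w'$ or $y''$ is shorter than $w''$. Hence $e_l^\top w(M)b\neq0$. ∎

Let $\mathcal F$ be the algebra of real noncommutative polynomials in $z_1,\dots,z_m$, and let $\mathcal F_+$ consist of those with zero constant term. The next lemma is the key step. It says that, under accessibility, the spectrum of the uncontrollable part does not depend on the gains.

**Lemma 3.** *Suppose that $e_j^\top R\ne0$ for all $j\in U$, and let $h\in\mathcal F$. Then the characteristic polynomial $\chi_Q$ of the operator induced by $h(M)$ on $Q$ has constant coefficients and divides the characteristic polynomial of $h(M^0)$.* ◇

**Proof:** Since $R$ is invariant, $\det(sI-h(M))=\chi_R\chi_Q$ with both factors monic in $\mathbb K[s]$. By Gauss's lemma, both lie in $\mathbb R[d][s]$. It suffices to show that $\chi_Q$ involves no $d_j$, because we may then set $d=0$ in this factorization.

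Fix $j\in U$. Define the degree in $d_j$ of a rational function as the degree of its numerator minus that of its denominator. Let $O\subset\mathbb K$ consist of zero and the functions of degree at most zero. This is a discrete valuation ring, whose units are the functions of degree zero. It contains all gains other than $d_j$.

We claim that some $r\in R\cap O^n$ has $r_j=1$. Otherwise, for every $r\in R\cap O^n$, the entry $r_j$ is not a unit, so $d_jr_j\in O$. Then $Dr\in O^n$, and hence $M_ir=A_iDr\in R\cap O^n$. Starting from the columns $b$ of $B$, we find that every $w(M)b$ lies in $R\cap O^n$. Its $j$th entry is therefore zero or of negative degree in $d_j$. That entry is a polynomial, so it is zero. This contradicts $e_j^\top R\neq0$ and proves the claim.

For any $x\in O^n$, the vector $x'=x-x_jr$ lies in $O^n$, is congruent to $x$ modulo $R$, and has $x'_j=0$. Thus $M_ix'\in O^n$. It follows that the image $\Lambda$ of $O^n$ in $Q$ is invariant under every $M_i$.

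The $O$-module $\Lambda$ is finitely generated and torsion-free, and it spans $Q$. So it has an $O$-basis, which is also a $\mathbb K$-basis of $Q$. In this basis $h(M)$ has entries in $O$. The coefficients of $\chi_Q$ are therefore polynomials that lie in $O$, and so they do not involve $d_j$. ∎

We next confine the effect of the fixed gains to a space of dimension at most $k$.

**Lemma 4.** *There is $p\in\mathcal F_+$, a linear combination of at most $n^2$ words of length at most $n^2$, such that*

$$\operatorname{tr}\big((I-p(M^0))\,g(M^0)\big)=0\quad\text{for all }g\in\mathcal F_+. \tag{5}$$

*For rational $A_i$, it can be computed in polynomial time. The polynomial $\det\big((I-p(M))[U]\big)$ is nonzero. Consequently,*

$$W=\langle M\mid I-p(M)\rangle$$

*has codimension at most $k$ in $\mathbb K^n$.* ◇

**Proof:** Consider the symmetric bilinear form $\operatorname{tr}(XY)$ on $\mathcal B=\{g(M^0):g\in\mathcal F_+\}$. If $X$ is in its radical, then $\operatorname{tr}X^r=0$ for all $r\ge2$. Hence $X$ is nilpotent and $\operatorname{tr}X=0$. Since the functional $\operatorname{tr}$ vanishes on the radical, it equals $Y\mapsto\operatorname{tr}(X_0Y)$ for some $X_0=p(M^0)\in\mathcal B$. This is (5).

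To find a basis of $\mathcal B$, start from the letters and repeatedly extend retained words by one letter. Retain a word only if its value is independent of those already retained. This gives at most $n^2$ words, of length at most $n^2$. In this basis, (5) is a linear system for $p$.

Finally, (4) gives $p(M^0)e_j=0$ for $j\in U$. The stated minor therefore equals one at $d=0$, and $\dim W\geq|U|=n-k$. ∎

**Theorem 1.** *Let $A_1,\dots,A_m$ and $B$ be real matrices, and let $W$ be as in Lemma 4. The system with modes $A_iD$ is controllable for almost all values of the free gains if and only if the following hold:*

*(i) $H(B)$ meets every non-top linked SCC of $\mathcal D$;*

*(ii) $\operatorname{rank}[\mathbf A,B]=n$;*

*(iii) $R$ maps onto $\mathbb K^n/W$, a space of dimension at most $k$.* ◇

**Proof:** Suppose that $R=\mathbb K^n$. Then (i) follows from Lemma 2, (ii) follows from $R\subseteq\operatorname{Im}[\mathbf A,B]$, and (iii) is immediate.

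Conversely, assume (i)–(iii). Let $\mathcal I$ be the real span of the products $f(1-p)g$ with $f\in\mathcal F$ and $g\in\mathcal F_+$. It is a two-sided ideal of $\mathcal F$. By (5) and cyclicity of the trace, $\operatorname{tr}h(M^0)=0$ for all $h\in\mathcal I$. Applying this to the powers of $h$ shows that $h(M^0)$ is nilpotent. By (i) and Lemmas 2 and 3, $h(M)$ is then nilpotent on $Q$.

Let $\mathcal N$ be the set of operators on $Q$ induced by $\mathcal I$. It is closed under multiplication, so by Levitzki's theorem all sufficiently long products of its elements vanish.

Below, a set of operators applied to $Q$ means the $\mathbb K$-span of their images. Since $D$ is invertible over $\mathbb K$, (ii) gives $\mathcal F_+Q=Q$. Condition (iii) says that $\mathcal F(1-p)Q=Q$. Therefore

$$\mathcal NQ=\mathcal F(1-p)\mathcal F_+Q=Q.$$

Iterating this identity gives $Q=0$. ∎

For $k=0$, condition (iii) is vacuous. Define the *union digraph* of the family (2) to have an edge $j\to l$ when the $(l,j)$ entry of some $A_i(\theta)$ is not identically zero. Applying Theorem 1 at generic values of $\theta$ and $B$ gives the following result.

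**Corollary 1.** *Let $k=0$. An input pattern is feasible if and only if it actuates a state variable in every non-top linked SCC of the union digraph and $\operatorname{g-rank}[\mathbf A(\theta),B]=n$.* ◇

Taking unit profiles in (M1) recovers the criterion of [3], [4], which we have not used.

### B. The algorithm

For $B=I_J$, conditions (i) and (ii) become two matroid constraints once $J\cap K$ is fixed. We encode them by principal minors. We then impose (iii) by computing over an exterior algebra whose dimension is bounded in terms of $k$. The idea of filtering monomials in this way comes from extensor-coding and determinantal sieving [16], [17].

Fix rational matrices $A_i$. We have $H(I_J)=\bigcup_{j\in J}H(e_j)$, and $H(e_j)=\{j\}$ for $j\in U$. For $K'\subseteq K$, define the *classes* of $K'$ to be

- the singletons $\{j\}$ with $j\in K'$, and
- the non-top linked SCCs of $\mathcal D$ that are disjoint from $H(I_{K'})$.

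The classes are pairwise disjoint. A set $J$ with $J\cap K=K'$ satisfies (i) exactly when it meets all of them.

Let $N_{K'}$ be the orthogonal projection whose kernel is spanned by the indicator vectors of the classes. Let $\Omega$ be an $mn\times n$ matrix of indeterminates, and put $\Gamma_{K'}=\mathbf A\Omega N_{K'}$. Given rational $\tau\times\tau$ matrices $F_1,\dots,F_n$, define

$$\Phi(\xi,\Omega)=\sum_{J\subseteq[n]}\Big(\prod_{j\in J}\xi_j\Big)\,\det\big(\Gamma_{J\cap K}[J^c]\big)\,\det\Big(\sum_{j\in J}F_j\Big), \tag{6}$$

where $J^c=[n]\setminus J$.

**Lemma 5.** *(a) The polynomial $\det\big(\Gamma_{J\cap K}[J^c]\big)$ is nonzero if and only if (i) and (ii) of Theorem 1 hold for $B=I_J$.*

*(b) For rational $\xi$ and $\Omega$, the coefficients of $\Phi(s\xi,\Omega)\in\mathbb Q[s]$ can be computed in time $2^k9^\tau$ times a polynomial in the length of the data.* ◇

**Proof:** (a) Put $Z=J^c$. Since $\Omega$ is generic, the minor is nonzero exactly when the rows $Z$ of $\mathbf A$ are independent and the columns $Z$ of $N_{J\cap K}$ are independent. The first condition is (ii). The second says that no nonzero kernel vector is supported in $Z$. Equivalently, $Z$ contains no whole class, which is (i).

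(b) Let $\mathcal E$ be the even part of the rational exterior algebra on generators $\eta_1,\zeta_1,\dots,\eta_\tau,\zeta_\tau$. This ring is commutative. Let $\operatorname{top}$ extract the coefficient of $\eta_1\zeta_1\cdots\eta_\tau\zeta_\tau$. For a $\tau\times\tau$ matrix $F$, put $\omega(F)=\sum_{a,b}F_{ab}\eta_a\zeta_b$. This element is nilpotent, and

$$\frac{\omega(F)^\tau}{\tau!}=\prod_{a=1}^\tau\Big(\eta_a\sum_bF_{ab}\zeta_b\Big)=\det(F)\,\eta_1\zeta_1\cdots\eta_\tau\zeta_\tau .$$

Hence $\operatorname{top}\prod_{j\in J}\exp\omega(F_j)=\det\sum_{j\in J}F_j$.

Let $\Xi_{K'}$ be the diagonal matrix with entry $s\xi_j\exp\omega(F_j)$ for $j\in U\cup K'$, and zero for the other $j$. Expanding in principal minors gives

$$\Phi(s\xi,\Omega)=\sum_{K'\subseteq K}\operatorname{top}\det(\Xi_{K'}+\Gamma_{K'}).$$

Indeed, the summand for $K'$ involves only sets $J\subseteq U\cup K'$. Those that omit an element of $K'$ contribute zero, because $J^c$ then contains a class.

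We compute each of these $2^k$ determinants over $\mathcal E[s]$ by [19]. A product in $\mathcal E$ involves at most $3^{2\tau}$ pairs of disjoint sets of generators.

It remains to bound bit lengths. The intermediate values in [19] are integer polynomials of degree $O(n)$ in the matrix entries, and the absolute values of their coefficients sum to at most $2^{n^{O(1)}}$. The entries have a common denominator of polynomial length, and the coefficient $\ell_1$-norm on $\mathcal E[s]$ is submultiplicative. All numbers that occur therefore have polynomial length. ∎

---

**ALGORITHM 1**

**Input:** the family (2) and the set $K$.

**Output:** a set $J$, representing the dedicated pattern $(I_J,0,\dots,0)$.

**Step 1.** Draw all entries of $\hat\theta,\hat d,\hat\xi,\hat\Omega$ independently and uniformly from $[2^{10n}]$. For the matrices $A_i=A_i(\hat\theta)$, compute $\mathcal D$, the sets $H(e_j)$, and the polynomial $p$ of Lemma 4.

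**Step 2.** Let $\hat M_i$ be $A_iD$ evaluated at $\hat d$. Compute $\hat W=\langle\hat M\mid I-p(\hat M)\rangle$ and its codimension $\tau$. If $\tau>k$, report failure. Otherwise, compute a $\tau\times n$ matrix $\Pi$ with kernel $\hat W$.

**Step 3.** For each $j$, compute a basis matrix $G_j$ of $\langle\hat M\mid e_j\rangle$, and set $F_j=\Pi G_jG_j^\top\Pi^\top$. For $X\subseteq[n]$, write $\Phi_X(s)=\Phi(sI_X\hat\xi,\hat\Omega)$.

**Step 4.** Find the smallest $r$ for which $s^r$ has a nonzero coefficient in $\Phi_{[n]}$. If there is none, report failure.

**Step 5.** Start with $J=[n]$. For $j=1,\dots,n$, delete $j$ from $J$ if $s^r$ has a nonzero coefficient in $\Phi_{J\setminus\{j\}}$. Return $J$.

---

**Theorem 2.** *For every family (2), Algorithm 1 runs in time $18^kL^{O(1)}$ and returns a solution to $\mathcal P_1$ with probability at least $9/10$.* ◇

**Proof:** Steps 1–3 solve rational linear systems and compute invariant subspaces. Bases of these subspaces can be chosen among images under words of length less than $n$, so these steps take polynomial time. Steps 4 and 5 use Lemma 5(b) $n+1$ times with $\tau\le k$. This proves the time bound.

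For correctness, put $N=2^{10n}$ and consider three events.

*Event 1: for every feasible $J$, the system with modes $\hat M_i$ and input $I_J$ is controllable.* For each feasible $J$, this is ensured by the nonvanishing of a nonzero minor of degree at most $2n^2$ in $(\theta,d)$. The event fails with probability at most $2^n\cdot2n^2/N$.

*Event 2: $\tau\le k$.* Given $\hat\theta$, the minor in Lemma 4 is a nonzero polynomial of degree at most $n^3$ in $d$. The event fails with probability at most $n^3/N$.

Assume both events. We claim that $\prod_{j\in J}\xi_j$ has a nonzero coefficient in (6), as a polynomial in $\Omega$, exactly when $J$ is feasible. The $F_j$ are positive semidefinite, so

$$\det\sum_{j\in J}F_j\ne0\iff\langle\hat M\mid I_J\rangle+\hat W=\mathbb R^n. \tag{7}$$

If $J$ is feasible, then Event 1 gives (7), and it gives (i) and (ii) through Theorem 1. The coefficient is then nonzero by Lemma 5(a).

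Conversely, suppose that the coefficient is nonzero. Then (i) and (ii) hold by Lemma 5(a). By (7), the matrix with blocks $w(M)[I_J,\ I-p(M)]$, for words of length less than $n$, has rank $n$ at $\hat d$. It therefore has rank $n$ over $\mathbb K$, which is (iii). By Theorem 1, $J$ is feasible. This proves the claim.

*Event 3: for all $X\subseteq[n]$ and $0\le r\le n$, the coefficient of $s^r$ in $\Phi_X$ is nonzero exactly when $X$ contains a feasible set of size $r$.* By the claim, this equivalence holds before $\hat\xi$ and $\hat\Omega$ are substituted. Each coefficient has degree at most $n$ in $(\xi,\Omega)$. The event fails with probability at most $2^n(n+1)n/N$.

The three failure probabilities sum to at most $5\cdot8^n/N<1/10$. When all three events occur, Step 4 finds the optimum $r$, and throughout Step 5 the current set contains a feasible set of size $r$. Let $J^*$ be such a subset of the final set. Any element of the final set outside $J^*$ would have been deleted at its turn. Hence the output is $J^*$. ∎

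### C. All solutions when every gain is free

In this subsection $k=0$. Let $C_1,\dots,C_\beta$ be the non-top linked SCCs of the union digraph, and put $\delta=n-\operatorname{g-rank}\mathbf A(\theta)$. As in [1], let $S$ be the $n\times\beta$ matrix with an independent indeterminate in position $(j,b)$ if $j\in C_b$, and zeros elsewhere.

**Theorem 3.** *For every family (2) with $k=0$, the following hold.*

*(a) The optimal value of $\mathcal P_1$ is $n+\beta-\operatorname{g-rank}[\mathbf A(\theta),S]$.*

*(b) A pattern solves $\mathcal P_1$ if and only if the ones of $[\bar B_1,\dots,\bar B_m]$ lie in distinct rows, these rows form a smallest feasible set $J$, and some $J_0\subseteq J$ with $|J_0|=\delta$ and $\operatorname{g-rank}[\mathbf A(\theta),I_{J_0}]=n$ has its ones in distinct columns.*

*(c) Some solution has exactly $\max(1,\delta)$ nonzero columns, and no feasible pattern has fewer.* ◇

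**Proof:** Let the rows of $Y\in\mathbb R(\theta)^{\delta\times n}$ form a basis of the left kernel of $\mathbf A(\theta)$. For any matrix $X$ with $n$ rows,

$$\operatorname{g-rank}[\mathbf A(\theta),X]=n-\delta+\operatorname{g-rank}(YX).$$

By Corollary 1, $J$ is feasible exactly when it meets every $C_b$ and contains a column basis of $Y$.

(a) Let $\nu$ be the largest size of a set of independent columns of $Y$ whose indices lie in distinct components $C_b$. By the Cauchy–Binet formula, each minor of $YS$ is a sum of minors of $Y$ on columns from distinct components, multiplied by distinct monomials. Hence $\operatorname{g-rank}(YS)=\nu$. We must show that the optimum is $\delta+\beta-\nu$.

A column basis of $Y$ meets at most $\nu$ of the components. A feasible set therefore has at least $\delta+\beta-\nu$ elements. To attain this bound, extend a set realizing $\nu$ to a column basis, and add one element from each component not yet met.

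(b) The nonzero rows of a solution form a feasible set. By optimality, this set is smallest and each of its rows contains a single one. Since $YB$ has generic rank $\delta$, Cauchy–Binet gives a column basis $J_0$ of $Y$ such that the rows $J_0$ of $B$ are independent. Their ones must lie in distinct columns.

Conversely, take a pattern with the stated properties. Setting its entries to one in the rows $J_0$ and to zero elsewhere shows that $\operatorname{g-rank}(YB)=\delta$. The set $J$ meets every $C_b$, so Corollary 1 gives feasibility. The number of ones is $|J|$, which is optimal.

(c) Every feasible pattern needs at least one nonzero column, and the rank condition requires at least $\delta$. Choose $J$ and $J_0$ as in (b). Assign the elements of $J_0$ to the first $\delta$ columns of $\bar B_1$, one to each, and assign $J\setminus J_0$ to the first column. ∎

A deterministic algorithm needs a test for independence of rows of $\mathbf A(\theta)$. In (M2), the parameters can enter with rank two, so the known rank-one test does not apply directly. The next lemma overcomes this.

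**Lemma 6.** *In an undirected network (M2), replace each non-loop edge by two opposite directed edges with the same profile and independent weights. Then the generically independent sets of rows of $\mathbf A(\theta)$ do not change.* ◇

**Proof:** The undirected matrix is a specialization of the directed one. We must therefore show that a set $Z$ of rows that is independent in the directed network stays independent in the undirected one.

Up to the order of its columns, row $l$ is $\sum_a\theta_a\,e_j\otimes c_a$. Here $a$ runs over the edges at $l$, and $j$ is the other end of $a$. A *selection* chooses for each $l\in Z$ an edge $a(l)$ at $l$, with other end $\varphi(l)$. The exterior product of the rows $Z$ is the sum over all selections of

$$\prod_{l\in Z}\theta_{a(l)}\ \bigwedge_{l\in Z}\big(e_{\varphi(l)}\otimes c_{a(l)}\big). \tag{8}$$

Call a selection *admissible* if this term is nonzero. This means that, for each $j$, the profiles $c_{a(l)}$ with $\varphi(l)=j$ are independent. The same expansion holds in the directed network, so an admissible selection exists.

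Call a non-loop edge *doubled* if both of its ends select it. Take an admissible selection with as many doubled edges as possible. Each component of the selected edges is either a tree rooted outside $Z$, or lies in $Z$ and contains exactly one cycle of $\varphi$. Call this cycle *proper* if it is neither a loop nor a doubled edge.

A component with a proper cycle has no vertices off the cycle. Otherwise it has a vertex $l$ with no preimage under $\varphi$, and we may let $\varphi(l)$ select $a(l)$ instead of its present edge. The new selection is admissible, because $l$ now has one preimage and profiles are nonzero. It has one more doubled edge, a contradiction. A proper cycle also has odd length, since otherwise we could replace it by doubling alternate edges.

Now consider all selections that give the same monomial in (8) as ours. They use the same multiset of edges. Removing non-root leaves one at a time shows that they differ from ours only by reversing proper cycles. Different components involve disjoint blocks $e_j\otimes\mathbb R^m$. It thus suffices to show that the two orientations of each proper cycle do not cancel.

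Choose $y\in\mathbb R^m$ orthogonal to no profile, and apply the linear map $e_j\otimes c\mapsto(y^\top c)e_j$. Each orientation gives the same nonzero factor $\prod_ay^\top c_a$, times the exterior product of the unit vectors of the cycle, times the sign of a cyclic permutation. A permutation and its inverse have the same sign, so the two terms add. The coefficient of our monomial is therefore nonzero. ∎

**Theorem 4.** *Let $k=0$. Suppose that either $\operatorname{rank}[A_{1,\ell},\dots,A_{m,\ell}]\le1$ for every $\ell\ge1$, which includes (M1) and (M3), or the family is of type (M2). Given nonnegative rational costs of the state variables, a feasible set of minimum cost can be found deterministically in polynomial time. In particular, $\mathcal P_1$ can be solved deterministically in polynomial time.* ◇

**Proof:** By Corollary 1, $J$ is feasible exactly when $Z=J^c$ is independent in two matroids. The first is the row matroid of $\mathbf A(\theta)$ over $\mathbb R(\theta)$. The second is the partition matroid defined by $|Z\cap C_b|\le|C_b|-1$ for all $b$. Minimizing the cost of $J$ is thus a weighted matroid intersection problem.

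Under the rank-one hypothesis, independence in the first matroid can be tested in polynomial time, as recalled in Section III. Lemma 6 reduces the test for (M2) to the test for (M1), which satisfies that hypothesis. ∎

**Remark 1.** For any affine family with $k=0$ and unit costs, we can substitute random values for $\theta$, reduce $\mathbf A$ to a column basis, and apply Harvey's randomized linear matroid intersection algorithm [23]. After the substitution, this takes $O(mn^\alpha)$ arithmetic operations, where $\alpha>2$ is an exponent for matrix multiplication. The bound stated in [1] for independent entries is $O((mn+\beta)^\alpha)$. ◇

### D. Lower bounds

The *randomized exponential time hypothesis* states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$. By sparsification [24], it excludes bounded-error algorithms of time $2^{o(|V|+|E|)}$ for minimum vertex cover in a graph $(V,E)$. *Edmonds' problem* is to decide whether a square matrix of affine forms has a determinant that is not identically zero. We know of no deterministic polynomial algorithm for it.

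**Theorem 5.** *The following hold even for $m=1$.*

*(a) Under the randomized exponential time hypothesis, no bounded-error algorithm solves $\mathcal P_1$ in time $2^{o(k)}L^{O(1)}$.*

*(b) For every fixed $\gamma>0$, $\mathcal P_1$ is NP-hard on instances with $k\le n^\gamma$.*

*(c) A deterministic polynomial algorithm for $\mathcal P_1$ on all affine families with $k=0$ would give one for Edmonds' problem.* ◇

**Proof:** (a) We adapt the eigenvector construction of Olshevsky [5]. Given a graph $(V,E)$, index the state variables by $\{0\}\cup V\cup E$, and put all of them in $K$. Let $T$ be the unit triangular matrix with rows

$$e_0^\top,\qquad(e_0+e_v)^\top\quad(v\in V),\qquad(e_v+e_{v'}+e_a)^\top\quad(a=\{v,v'\}\in E).$$

Set $A_1=T^{-1}\operatorname{diag}(1,\dots,n)\,T$. Its eigenvalues are distinct, and its left eigenvectors are the multiples of the rows of $T$. By the Popov–Belevitch–Hautus test, $J$ is feasible exactly when it meets the support of each row.

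This means that $0\in J$ and that $J$ contains each edge or one of its ends. Replacing a chosen edge by one of its ends preserves feasibility. The optimum is therefore one more than the size of a minimum vertex cover. Since $k=1+|V|+|E|$ and $L=k^{O(1)}$, (a) follows.

(b) Add isolated state variables with free gains until $n\ge k^{1/\gamma}$. Each of them must be actuated, so the optimum increases by exactly their number.

(c) Given an $r\times r$ affine matrix $C(\theta)$, take $k=0$ and

$$A_1(\theta)=\begin{bmatrix}0&0\\C(\theta)&0\end{bmatrix}.$$

By Corollary 1, every feasible set contains $[r]$, and $[r]$ is feasible exactly when $\det C(\theta)\not\equiv0$. The optimum equals $r$ precisely in that case. ∎

## V. Illustrative Examples

*Shared weights.* Consider a network (M1) with four state variables and three modes. It has edges from $1$ to $2$, $3$ and $4$, with weights $\theta_2,\theta_3,\theta_4$ and profiles

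$$c_2=(1,1,0),\qquad c_3=(0,0,1),\qquad c_4=(1,1,1).$$

If the nonzero entries are treated as independent, rows $2,3,4$ can be matched to the first columns of modes $1,3,2$, respectively. The optimal set in the model of [1] is then $\{1\}$.

With shared weights, however, $c_4=c_2+c_3$. If only $x_1$ is actuated, the quantity

$$x_4/\theta_4-x_2/\theta_2-x_3/\theta_3$$

is constant under every switching signal and every input. The design also fails if a weight is zero, so it is never controllable.

Here $\beta=1$, $\delta=2$ and $\operatorname{g-rank}[\mathbf A,S]=3$. Theorem 3 gives the optimum $4+1-3=2$. The smallest feasible sets are $\{1,2\}$, $\{1,3\}$ and $\{1,4\}$.

*Fixed gains.* Take one mode, with $K=\{2,3\}$ and

$$M_1=\begin{bmatrix}0&0&0\\d_1&1&0\\d_1&0&1\end{bmatrix}.$$

Then $M_1^0=\operatorname{diag}(0,1,1)$, and $p=z_1$ satisfies (5). The space $W$ is spanned by $(1,-d_1,-d_1)^\top$, so its codimension is exactly $k=2$.

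The set $\{1\}$ satisfies (i) and (ii) of Theorem 1. Its controllable subspace is spanned by $e_1$ and $e_2+e_3$ and contains $W$, so (iii) fails. The set $\{1,2\}$ is optimal. If all three gains were free, $\{1\}$ would be feasible by Corollary 1.

## VI. Conclusions and Further Research

Independence of the nonzero entries is not needed for the minimum controllability problem of switched linear systems to be tractable. One free gain per state variable suffices for a randomized polynomial algorithm, whatever affine relations hold among the entries and the modes. If $k$ of these gains are fixed, the running time grows by a factor $2^{O(k)}$, and under the randomized exponential time hypothesis this cannot be improved to $2^{o(k)}$. When all gains are free, rank-one parameterizations and undirected networks with shared weights admit deterministic algorithms.

We have not optimized the base $18$. It also remains open here whether rank-one parameterizations with $k>0$ admit a deterministic algorithm of time $2^{O(k)}L^{O(1)}$, and how the problem changes when the switching sequence is prescribed.
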